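# A short proof of the oracle inequality for the adaptive Hill estimator in the local exponential model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grama and Spokoiny (2007) select the number of order statistics in the Hill estimator by successive change-point tests and prove an oracle inequality for the resulting estimator. We derive this inequality in a few lines from $\log x\le x-1$, with the same constants and under weaker assumptions. As in their paper, the setting is the exponential model with non-random parameters, and the oracle interval must be one of the splits tested within the selected interval. We also give short proofs of their acceptance and rejection theorems. One probability bound in the acceptance theorem is false as printed. We give a counterexample and prove the bound for a larger event, on which the other conclusions remain valid.

**Mathematics subject classification:** primary 62G32; secondary 62G05.

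**Keywords and phrases:** Hill estimator, adaptive estimation, change-point test, oracle inequality.

## 1 Introduction

The subject of this note is the data-driven choice of $k$ in the estimator of Hill (1975),
$$\widehat\alpha_{n,k}=\frac1k\sum_{i=1}^k\log\frac{X_{n,i}}{X_{n,k+1}},$$
where $X_{n,1}>\dots>X_{n,n}$ is an ordered sample from a heavy-tailed law. Several rules for this choice come with non-asymptotic guarantees; see Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025). We consider the rule of Grama and Spokoiny (2007), cited below as [GS]. It tests the normed log-spacings for homogeneity on growing intervals and stops at the first detected change-point.

The main result of [GS], their Theorem 6.5 with Corollary 6.6, compares the adaptive estimator with the estimator on an oracle interval $I^*$. Its proof rewrites the test statistic through the difference of the two sample means on either side of a split. It bounds the new expression by a monotonicity argument (Lemmas 7.2 and 7.4), estimates the inverse of $G(x)=x-\log(1+x)$ (Lemma 7.3), and then returns to the original variables.

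The closest later work is Grama and Spokoiny (2008, proof of Theorem 4.8). There one keeps a single summand of the statistic and obtains a bound on a Kullback–Leibler divergence. Such bounds are then combined through an approximate triangle inequality, which requires a separate lemma. Spokoiny (2009) treats volatility estimation in a similar way and points out that the stability step holds with probability one. Both papers study modified procedures and also allow the selected interval to be much longer than the oracle one, a case treated neither in [GS] nor here.

Our aim is to obtain the result of [GS] without any of these lemmas. We borrow the idea of keeping one summand, and we bound that summand by
$$x-1-\log x\ \ge\ (\sqrt x-1)^2,\qquad x>0 .$$
This is the classical inequality behind the comparison of the Hellinger distance with the Kullback–Leibler divergence; see Tsybakov (2009, Lemma 2.4). Our observation is that it gives the relative error bound of [GS] directly, with their constants. The whole proof of the two oracle theorems is Section 4.2, together with one tail bound for the probability statement.

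For the other two theorems of [GS] we use the representation of the test statistic as a minimum over the null parameter, as in Spokoiny (2009, formula (3.1)). All the proofs below are self-contained.

Section 2 recalls the model and the procedure. Section 3 states the results and compares them with those of [GS], and Section 4 proves them. The Appendix contains the counterexample to Theorem 6.1 A of [GS].

## 2 The model and the adaptive procedure

### 2.1 The exponential model

Following [GS], we model the normed log-spacings $Y_i=i\log(X_{n,i}/X_{n,i+1})$ by
$$Y_i=\alpha_i\xi_i,\qquad i=1,\dots,n-1,$$
where the $\xi_i$ are i.i.d. standard exponential and the $\alpha_i$ are positive constants. The sample space is $(0,\infty)^{n-1}$. For an actual sample from a non-Pareto law the $\alpha_i$ are random. Our probability bounds, like those of [GS], concern non-random $\alpha_i$.

For a non-empty set $K$ of indices, with $|K|$ elements, put
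$$\widehat\alpha_K=\frac1{|K|}\sum_{i\in K}Y_i,\qquad \alpha_K=\frac1{|K|}\sum_{i\in K}\alpha_i,\qquad \Delta_K=\max_{i\in K}\Big|\frac{\alpha_i}{\alpha_K}-1\Big|,$$
$$M_K=\max_{i\in K}\alpha_i,\qquad V_K^2=\sum_{i\in K}\alpha_i^2 .$$
Then $\widehat\alpha_{[1,k]}$ is the Hill estimator, and
$$V_K\le M_K\sqrt{|K|},\qquad M_K\le(1+\Delta_K)\alpha_K. \tag{2.1}$$

### 2.2 The test and the selection rule

Fix an integer $m_0\ge1$, a critical value $t>0$ (denoted $t_\gamma$ in [GS]), and a family $\mathcal I$ of intervals $[1,k]$ with $2m_0\le k\le n-1$. The splits tested within $I\in\mathcal I$ are
$$\mathcal J_I=\{J\in\mathcal I:\ |I|/2\le|J|\le|I|-m_0\}.$$
Let $G(x)=x-\log(1+x)\ge0$ for $x>-1$, and $G(x)=+\infty$ otherwise. For $J\in\mathcal J_I$ and $J^c=I\setminus J$, the likelihood ratio statistic and its quadratic version are
$$T_{I,J}=|J|\,G\Big(\frac{\widehat\alpha_J}{\widehat\alpha_I}-1\Big)+|J^c|\,G\Big(\frac{\widehat\alpha_{J^c}}{\widehat\alpha_I}-1\Big), \tag{2.2}$$
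$$\overline T_{I,J}=\frac{|J|}2\Big(\frac{\widehat\alpha_J}{\widehat\alpha_I}-1\Big)^2+\frac{|J^c|}2\Big(\frac{\widehat\alpha_{J^c}}{\widehat\alpha_I}-1\Big)^2=\frac{|J||J^c|}{2|I|}\Big(\frac{\widehat\alpha_J-\widehat\alpha_{J^c}}{\widehat\alpha_I}\Big)^2. \tag{2.3}$$
Let $T_I$ and $\overline T_I$ be their maxima over $\mathcal J_I$, taken to be $0$ if $\mathcal J_I$ is empty.

The procedure runs through $\mathcal I$ in increasing order. It accepts $I$ if $T_I\le t$. At the first $I$ that is not accepted, it stops and returns a maximizer $\widehat I\in\mathcal J_I$ of $T_{I,J}$. If it never stops, $\widehat I=[1,n-1]$. The adaptive estimator is $\widehat\alpha=\widehat\alpha_{\widehat I}$. One may use $\overline T$ in place of $T$ throughout.

Every member of $\mathcal I$ that precedes the stopping interval has been accepted. Hence
$$\widehat I\in\mathcal I\quad\Longrightarrow\quad \widehat I\ \text{is accepted}. \tag{2.4}$$
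This is the only property of the rule that we use. The notation $I^*\in\mathcal J_{\widehat I}$ includes the requirement $\widehat I\in\mathcal I$.

## 3 Theoretical results

Let $I\in\mathcal I$ with $\mathcal J_I\neq\emptyset$. We call $I$, the intervals $J\in\mathcal J_I$ and their complements $I\setminus J$ the *blocks* of $I$. There are $2|\mathcal J_I|+1$ blocks, each with at least $m_0$ elements. For $\lambda>0$ define
$$A_K=\Big\{|\widehat\alpha_K-\alpha_K|\le\frac{\lambda M_K}{\sqrt{|K|}}\Big\},\qquad 
\widetilde\Omega_I=\bigcap_K A_K,\qquad 
\Omega_I=\bigcap_K\Big\{|\widehat\alpha_K-\alpha_K|\le\frac{\lambda V_K}{|K|}\Big\},$$
where both intersections run over the blocks of $I$. The event used in [GS] is $\Omega_I$. By (2.1) we have $\Omega_I\subset\widetilde\Omega_I$, so whatever holds on $\widetilde\Omega_I$ holds on $\Omega_I$.

### 3.1 Properties of the selected interval

The first theorem shows that a nearly homogeneous interval passes the test with high probability.

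**Theorem 3.1.** *Let $I\in\mathcal I$ with $\mathcal J_I\ne\emptyset$, let $\lambda>0$, and put $\delta=\Delta_I+\lambda(1+\Delta_I)m_0^{-1/2}$.*

*A. If $\gamma\in(0,1)$ and $2\sqrt{\log\frac{2|\mathcal J_I|+1}{\gamma}}\le\lambda\le\sqrt{m_0}$, then $P(\widetilde\Omega_I)>1-\gamma$.*

*B. If $|I|\,G(-\delta)\le t$, then $T_I\le t$ on $\widetilde\Omega_I$.*

*C. If $\sqrt{m_0}\ge3\lambda(1+\Delta_I)$ and $9|I|\delta^2\le8t$, then $\overline T_I\le t$ on $\widetilde\Omega_I$.*

**Remark 3.2.** Parts B and C contain the corresponding parts of Theorem 6.1 in [GS]. Their condition (6.1) reads $|I|\,G(-3\delta)\le4t$. It implies ours, since $G(-\delta)\le G(-3\delta)/9$ by the power series of $G$. Their condition on $\Delta_I$ in part C is a rearrangement of $9|I|\delta^2\le8t$. Combining these parts with part A gives their Corollary 6.3.

Part A is stated in [GS] for $\Omega_I$, under the stronger condition $\sqrt{m_0}>\frac32\lambda(1+\Delta_I)$. In that form it is false. The Appendix gives a counterexample, as well as a sufficient condition for it to hold.

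The second theorem shows that an interval containing a large enough jump is rejected with high probability.

**Theorem 3.3.** *Let $I=[1,k^*+m]\in\mathcal I$ and $I^*=[1,k^*]\in\mathcal J_I$. Suppose that $\alpha_i=\alpha$ on $I^*$ and $\alpha_i=\beta$ on $I\setminus I^*$, and put $d=|\alpha-\beta|/(2\alpha+|\alpha-\beta|)$. If $\gamma\in(0,1)$,*
$$2\sqrt{\log(3/\gamma)}\le\lambda\le\sqrt m\qquad\text{and}\qquad d\sqrt m\ge3\sqrt t+\lambda,$$
*then $P(T_I\le t)\le\gamma$ and $P(\overline T_I\le t/2)\le\gamma$.*

This is Theorem 6.4 of [GS] without its condition $\sqrt m\ge4t$. The assumption $I^*\in\mathcal J_I$, which says that the true split is tested, is implicit there.

### 3.2 Properties of the adaptive estimator

Throughout this subsection $I^*\in\mathcal I$ is fixed, and we assume that
$$\rho=2\sqrt{t/|I^*|}<1 .$$
This follows from the assumption $m_0>4t$ of [GS], because $|I^*|\ge2m_0$.

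**Theorem 3.4.** *Let $I\in\mathcal I$ and $I^*\in\mathcal J_I$. For every sample with $T_I\le t$ or $\overline T_I\le t$,*
$$\Big|\frac{\widehat\alpha_I-\widehat\alpha_{I^*}}{\widehat\alpha_{I^*}}\Big|\le\frac\rho{1-\rho}. \tag{3.1}$$

This is Theorem 6.5 of [GS], without the restriction to $\Omega_I$ and without any condition on $\lambda$ or $\Delta_I$. The oracle inequality follows from it.

**Theorem 3.5.** *For every $\lambda>0$, on the event $A_{I^*}\cap\{I^*\in\mathcal J_{\widehat I}\}$,*
$$\frac{|\widehat\alpha-\alpha_{I^*}|}{\alpha_{I^*}}\le\frac1{1-\rho}\,\frac{\lambda(1+\Delta_{I^*})}{\sqrt{|I^*|}}+\frac\rho{1-\rho}. \tag{3.2}$$
*If $2\le\lambda^2\le|I^*|$, then $P(A_{I^*})>1-e^{-\lambda^2/4}$.*

In [GS] the inequality (3.2) is stated on the event $\Omega_I$ of an auxiliary interval $I$. Their proof uses a bound for $\widehat\alpha_{I^*}-\alpha_{I^*}$ on $\Omega_I$, although $I^*$ is not assumed to be a block of $I$. The next statement fills this gap and recovers their Corollary 6.6 as printed.

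**Corollary 3.6.** *Let $\lambda>0$ and $I\in\mathcal I$. Suppose that $I^*\in\mathcal J_{\widehat I}$ and $\widehat I\in\mathcal J_I$ for every sample in $\Omega_I$. Then $I^*\in\mathcal J_I$, and (3.2) holds on $\Omega_I$.*

## 4 Proofs of the main results

### 4.1 Auxiliary statements

Since $\log x=2\log\sqrt x\le2(\sqrt x-1)$,
$$G(x-1)\ge(\sqrt x-1)^2,\qquad x>0. \tag{4.1}$$
The inequalities (3.1) and (3.2) need nothing else. The probability bounds come from the following lemma. It is the usual Chernoff argument, as in Lemma 7.1 of [GS] or Laurent and Massart (2000, Lemma 1), arranged so that no factor $2$ appears in the two-sided bound.

**Lemma 4.1.** *Let $Z=\sum_{i\in K}\alpha_i(\xi_i-1)$, $\lambda\ge\sqrt2$ and $v\ge\max\{V_K,\lambda M_K\}$. Then $P(|Z|>\lambda v)<e^{-\lambda^2/4}$. In particular, $P(A_K)>1-e^{-\lambda^2/4}$ if $2\le\lambda^2\le|K|$.*

*Proof.* If $\lambda^2\le8$, Chebyshev's inequality gives the bound $\lambda^{-2}$. This suffices, because $e^{s/4}<s$ at $s=2$ and $s=8$, hence on $[2,8]$ by convexity.

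Let $\lambda^2>8$. We have $Ee^{y(\xi_i-1)}=e^{G(-y)}$ for $y<1$. Moreover $G(y)\le y^2/2$ for $y\ge0$, and
$$G(-y)=\sum_{k\ge2}\frac{y^k}k\le\frac{y^2}2+\frac{y^3}{3(1-y)}\le\frac56y^2,\qquad 0\le y\le\frac12 .$$
Apply Markov's inequality to $e^{\lambda Z/(2v)}$ and to $e^{-\lambda Z/v}$, noting that $\lambda\alpha_i/(2v)\le1/2$. This gives
$$P(|Z|>\lambda v)\le e^{-\lambda^2/2+5\lambda^2/24}+e^{-\lambda^2+\lambda^2/2}\le\big(e^{-1/3}+e^{-2}\big)e^{-\lambda^2/4}<e^{-\lambda^2/4}.$$
For the last assertion take $v=M_K\sqrt{|K|}$. $\square$

### 4.2 Proof of Theorems 3.4 and 3.5

Put $x=\widehat\alpha_{I^*}/\widehat\alpha_I$, so that the left side of (3.1) is $|1/x-1|$. If $T_I\le t$, then the first summand of (2.2) and the inequality (4.1) give
$$t\ \ge\ |I^*|\,G(x-1)\ \ge\ |I^*|\,(\sqrt x-1)^2 .$$
Thus $|\sqrt x-1|\le\rho/2$, and
$$1-\rho\ \le\ (1+\rho/2)^{-2}\ \le\ 1/x\ \le\ (1-\rho/2)^{-2}\ \le\ (1-\rho)^{-1},$$
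which implies (3.1). If instead $\overline T_I\le t$, the first summand of (2.3) gives $|x-1|\le\rho$, so again $|1/x-1|\le\rho/(1-\rho)$. This proves Theorem 3.4.

For Theorem 3.5 put $p=\widehat\alpha/\widehat\alpha_{I^*}$ and $q=\widehat\alpha_{I^*}/\alpha_{I^*}$. By (2.4) and Theorem 3.4, $|p-1|\le\rho/(1-\rho)$, and hence $p\le1/(1-\rho)$. By (2.1), $|q-1|\le\lambda(1+\Delta_{I^*})/\sqrt{|I^*|}$ on $A_{I^*}$. Now (3.2) follows from
$$|pq-1|\le p\,|q-1|+|p-1| .$$
The bound for $P(A_{I^*})$ is Lemma 4.1. $\square$

### 4.3 Proof of Corollary 3.6

It is enough to prove that $I^*\in\mathcal J_I$, for then $\Omega_I\subset A_{I^*}$ and Theorem 3.5 applies. The sample $Y_i=\alpha_i$ belongs to $\Omega_I$, so the hypothesis gives $k^*:=|I^*|\le|I|-m_0$.

Suppose that $k^*<|I|/2$. Then each block of $I$ either contains $[1,k^*+1]$ or is disjoint from it. Starting from $Y_i=\alpha_i$, multiply $Y_1,\dots,Y_{k^*}$ by $\varepsilon\in(0,1)$ and add the amount removed to $Y_{k^*+1}$. No block sum changes, so the new sample lies in $\Omega_I$. For this sample $\widehat I$ is a block, whence $\widehat\alpha\ge\min_i\alpha_i$, while $\widehat\alpha_{I^*}=\varepsilon\alpha_{I^*}$. For small $\varepsilon$ this contradicts (3.1), which holds for $\widehat I$ by (2.4). The contradiction persists in a neighbourhood of this sample, so null sets play no role. $\square$

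### 4.4 Proof of Theorem 3.1

Part A follows from Lemma 4.1 and a union bound over the $2|\mathcal J_I|+1$ blocks, since $2<4\log3\le\lambda^2\le m_0$.

For part B we use the following fact. For positive $j,l,a,b$,
$$\theta\mapsto j\,G(a/\theta-1)+l\,G(b/\theta-1)\quad\text{is minimal at}\quad\theta=\frac{ja+lb}{j+l}. \tag{4.2}$$
Indeed, this function equals $(ja+lb)/\theta+(j+l)\log\theta$ up to a constant.

On $\widetilde\Omega_I$ every block $K$ satisfies $|\widehat\alpha_K/\alpha_I-1|\le\delta$, because $|\alpha_K/\alpha_I-1|\le\Delta_I$ and $M_K\le(1+\Delta_I)\alpha_I$. By (4.2), replacing $\widehat\alpha_I$ by $\alpha_I$ in (2.2) can only increase the sum. The power series of $G$ shows that $G(y)\le G(-\delta)$ for $|y|\le\delta$. Therefore $T_{I,J}\le|I|\,G(-\delta)\le t$ for all $J\in\mathcal J_I$.

In part C we have $|\widehat\alpha_J-\widehat\alpha_{J^c}|\le2\delta\alpha_I$ and $\widehat\alpha_I\ge\big(1-\lambda(1+\Delta_I)m_0^{-1/2}\big)\alpha_I\ge\frac23\alpha_I$ on $\widetilde\Omega_I$. Since $|J||J^c|\le|I|^2/4$, formula (2.3) gives $\overline T_{I,J}\le|I|(3\delta)^2/8\le t$. $\square$

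### 4.5 Proof of Theorem 3.3

Put $a=\widehat\alpha_{I^*}$, $b=\widehat\alpha_{I\setminus I^*}$ and $\eta=\lambda/\sqrt m\le1$. Note that $k^*\ge m$, because $I^*\in\mathcal J_I$. By Lemma 4.1, with probability at least $1-2e^{-\lambda^2/4}\ge1-\gamma$ we have $|a-\alpha|\le\eta\alpha$ and $|b-\beta|\le\eta\beta$. As $|\alpha-\beta|\ge d(\alpha+\beta)$, on this event
$$w:=\frac{|a-b|}{a+b}\ \ge\ \frac{(d-\eta)(\alpha+\beta)}{2(\alpha+\beta)}\ \ge\ \frac32\sqrt{\frac tm}.$$
Using $k^*\ge m$ in (2.2), and then (4.2) with $j=l=m$, we get
$$T_{I,I^*}\ge m\,[G(w)+G(-w)]=-m\log(1-w^2)\ge mw^2\ge\tfrac94t>t .$$
Using $k^*\ge m$ and $\widehat\alpha_I\le a+b$ in (2.3), we get $\overline T_{I,I^*}\ge mw^2/4\ge\frac9{16}t>t/2$. $\square$

## 5 Appendix

Theorem 6.1 A of [GS] asserts that $P(\Omega_I)\ge1-\gamma$ whenever
$$\lambda\ge2\sqrt{\log\tfrac{2|\mathcal J_I|+1}\gamma}\qquad\text{and}\qquad\sqrt{m_0}>\tfrac32\lambda(1+\Delta_I). \tag{5.1}$$
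These conditions do not prevent a single term from dominating a block, and the assertion can then fail.

Take $m_0=1000$, let $\mathcal I$ consist of all intervals $[1,k]$ with $2000\le k\le n-1$, and let $I=[1,3000]$. Then $\mathcal J_I=\{[1,2000]\}$. Let $\alpha_i=1$ for $i\le2001$ and $\alpha_i=10^{-3}$ otherwise, so that $\Delta_I<1$. The conditions (5.1) hold with $\lambda=10$ and $\gamma=3e^{-25}$. For the block $K=[2001,3000]$ we have $V_K<1.1$ and
$$\sum_{i\in K}\alpha_i(\xi_i-1)>\xi_{2001}-2 .$$
Thus $\Omega_I$ fails whenever $\xi_{2001}>13$, and $1-P(\Omega_I)\ge e^{-13}>\gamma$.

The assertion is true if, in addition to (5.1), $\lambda M_K\le V_K$ for every block $K$. To see this, apply Lemma 4.1 with $v=V_K$ and take a union bound. The additional condition holds whenever Lemma 7.1 of [GS] applies to every block, since $V_K\ge\sqrt{|K|}\,\alpha_K$. It also follows from (5.1) when $\Delta_I\le1/3$, because then
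$$V_K\ge\tfrac23\sqrt{m_0}\,\alpha_I>\lambda(1+\Delta_I)\alpha_I\ge\lambda M_K .$$
For the event $\widetilde\Omega_I$ no additional condition is needed, by Theorem 3.1 A.
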